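# Accelerating Dynamic Pointer Structures of Bounded Degree with Block Transfers and FPGAs

Claude

*Autonomous unpublished manuscript*

**Abstract.** An FPGA-based accelerator, like a disk, reads memory in long contiguous blocks, whereas most data structures follow pointers and keep changing them. We show that large blocks help nevertheless. Every pointer machine of bounded degree with $n$ nodes can be simulated online with $\mathcal O(L\log(2L)/\log B)$ expected amortized block transfers per step, where $B$ is the block size and $L=\lceil\log_B n\rceil$. The machine may relink its nodes arbitrarily. The simulation uses $\mathcal O(nB^\varepsilon)$ words, and access to a node by its name costs $\mathcal O(L)$ transfers. For $B=n^{\Omega(1)}$, all other steps are thus sped up by a factor of $\Omega(\log n)$. For $B\le n^{1/50}$, the cost per step is optimal among zero-error simulations up to a factor of $\mathcal O(\log(2L))$. If nodes are immutable, the cost drops to $\mathcal O(\log(2L)/\log B)$, even with unbounded in-degree. The same bounds hold for processor time, though not for delay, in the PCRAM model of FPGA-based accelerators, with the number of pins in place of $B$.

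## 1 Introduction

Hardware accelerators owe their speed to processing many adjacent words at once. This suits sorting, scanning and dynamic programming. It seems of little use to a data structure which reads a node, follows one of its pointers, changes a few links and only then learns where to go next.

Hora, Končický and Tětek [13] modelled a CPU with an FPGA by the Pipelining Circuit RAM (PCRAM), in which one instruction sends up to $I$ contiguous bits to a fixed circuit. They expected that random access would make it hard to speed up data structures by more than a factor of $\Theta(\log I)$, and they asked whether any data structure becomes asymptotically faster in their model.

In this paper, we ask how much faster *all* pointer structures of bounded degree become. We answer this up to a doubly logarithmic factor, by a simulation which knows nothing about the structure it runs. The main obstacle is the movement of data, so we work in the I/O model and then carry the results over to the PCRAM.

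### 1.1 Previous work

Nodine, Goodrich and Vitter [19] studied walks in a read-only graph whose vertices may be replicated on disk. If the degree is bounded, storing a ball around each vertex gives $\Omega(\log B)$ steps per transfer. Agarwal et al. [1] achieved this in linear space for planar graphs of bounded degree.

Demaine et al. [9] converted any static binary search tree into a B-tree which is faster by a factor of $\Theta(\log B)$. They conjectured that this is also possible for trees with rotations. The general simulations of Chiang et al. [8] apply to parallel algorithms and to computations whose data flow is known in advance. We know of no earlier general speedup for sequential algorithms which change their pointers online.

Writes can be made very cheap by buffering [3, 5], at the price of $\mathcal O(\log_B n)$ transfers per read. Verbin and Zhang [23] and Iacono and Pătraşcu [15] proved that this price is necessary for dictionaries. Buchsbaum et al. [6] used buffered messages to notify the neighbours of a vertex during graph traversal. Besides buffering, we borrow rebuilding on geometric time scales from Bentley and Saxe [4] and directories of copies from cache coherence protocols [7].

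### 1.2 Our contributions

Our main result is the simulation of pointer machines of bounded degree (Section 4.3). The table lists the expected amortized number of transfers per step, for machines which do not access nodes by name. The lower bounds assume zero error and $B\le n^{1/50}$.

| Nodes | Upper bound | Lower bound |
|---|---|---|
| mutable, bounded degree | $\mathcal O\big(\frac{L\log(2L)}{\log B}\big)$, Theorem 1 | $\Omega\big(\min\{1,\frac{L}{\log B}\}\big)$, Corollary 2 |
| immutable, any in-degree | $\mathcal O\big(\frac{\log(2L)}{\log B}\big)$, Theorem 2 | |
| mutable, any in-degree | $\mathcal O(1)$, trivial | $\Omega(1)$ for indivisible data, Theorem 4 |

For $n^{\Omega(1)}\le B\le n^{1/50}$, the speedup available to all machines of bounded degree is therefore exactly $\Theta(\log B)$. It is unbounded as soon as $\log B=\omega(\sqrt{\log n\log\log n})$, and it is constant when $\log B=\mathcal O(\sqrt{\log n})$.

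Section 4.5 gives the same upper bounds on the PCRAM. This answers the question of [13] for their measure of processor time. We do not reduce their second measure, the delay.

The difficulty lies in relinking. When an edge is added, the balls around nearby nodes grow into parts of the graph which the simulation has not read. Reading these parts would cost a transfer per step. If we extend the balls only by the data at hand, their radius can shrink every time they are copied.

We therefore allow incomplete balls and rebuild them on $\mathcal O(L)$ time scales from data which was read anyway. We prove that one counter per time scale accounts for all of the shrinking, and we keep all counters small by a single random rule.

## 2 Preliminaries

Logarithms are binary. Words have $w=\Theta(\log n)$ bits, and the bound $n$ on the number of nodes is known in advance.

### 2.1 Pointer Machines

The following is the machine of Kolmogorov and Uspensky [17], extended by data words and by access to nodes by name.

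**Definition 1 (Pointer machine of bounded degree).** The memory is a graph on nodes named $1,\dots,n$. Each node holds $\mathcal O(1)$ data words and has $\Delta=\mathcal O(1)$ ports. An edge occupies one port at each end. The machine has a finite program, $\mathcal O(1)$ registers and $\mathcal O(1)$ *fingers*, which start on node 1 of the empty graph. In one step, it can

- *move* a finger along an edge, or copy one finger to another;
- *create* a node, that is, put a finger on the first unused node;
- *jump*, that is, put a finger on a created node whose name is in a register;
- add or remove an edge whose ends are both under fingers;
- inspect a node under a finger or change its data;
- perform a word-RAM operation on registers, branch, read an input word or write an output word.

Any linked structure in which every node has $\mathcal O(1)$ incoming and outgoing pointers fits this definition with constant overhead. Jumps serve for operations which receive a handle to a node. Discarded nodes can be reused through a free list.

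**Definition 2 (Immutable pointer machine).** Here a node receives its data and at most $\Delta$ directed pointers when it is created, and it never changes afterwards. Its pointers are copied from the fingers, and moves follow pointers forwards. The in-degree is unrestricted. At most $n$ nodes are created.

This captures strict, purely functional programs.

### 2.2 Expanders

We use the following standard fact, see [12, Theorem 3.6]. It holds for every regular graph whose nontrivial normalized eigenvalues are at most $1/4$ in absolute value.

**Fact 1.** For every large $n$, there is a regular multigraph $\Gamma$ of constant degree on $n$ vertices with the following property. For every set of at most $n/2$ vertices, a uniformly random walk of length $k$ stays inside the set with probability at most $(3/4)^k$.

## 3 Model of Computation

In the *I/O model* [2], memory consists of blocks of $B$ words, initially zero, where $2\le B\le n$. Computation takes place in a cache of $\mathcal O(B)$ words, and we count block transfers. Input and output words pass through the cache for free. Two-way merging sorts $N$ words with $\mathcal O(1+\frac NB\log N)$ transfers.

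A *simulation* of a machine produces the same output as the machine. It must be online, so it writes each output word before reading any later input word. It may be randomized but never errs. The steps of the machine are thus independent of the coins of the simulation, and we regard them as fixed. The *direct simulation* spends $\mathcal O(1)$ transfers per step.

The randomized *PCRAM* [13] is a word-RAM with fixed synchronous circuits, which have $G$ gates and $I\le G$ input and output nodes in total. One instruction starts a circuit on a contiguous piece of memory. The result is written back after a number of steps equal to the depth of the circuit. Copying $\mathcal O(I)$ contiguous bits and drawing a random word take constant time. *Time* counts the executed instructions and *delay* counts the steps spent waiting for circuits.

Our I/O algorithms work in *rounds*. A round computes on the cache for time polynomial in $Bw$ and ends with one request. The request is for a block transfer, an input or output word, or a random word.

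**Lemma 1.** For every such algorithm and every $\varepsilon>0$, there is $0<\delta\le\varepsilon$ with the following property. If $B=\lfloor I^\delta\rfloor\ge w$, then a round takes time $\mathcal O(1)$ and delay $\mathcal O(I^\varepsilon)$ on the PCRAM.

*Proof.* A Turing machine with time $t$ and space $s$ can be simulated by a synchronous circuit of size $\mathcal O(ts)$ and depth $\mathcal O(t)$, see [13]. Hence one circuit of size $(Bw)^{\mathcal O(1)}$ maps the cache to its next contents and the next request. For small $\delta$, it fits within $I$ gates and pins and has depth $\mathcal O(I^\varepsilon)$. We store the cache contiguously, run the circuit, and serve the request by $\mathcal O(1)$ instructions. ∎

## 4 Algorithmic Results

Throughout this section, we use
$$\beta=\lfloor B^{1/6}\rfloor,\qquad \Lambda=\lceil\log_\beta n\rceil=\Theta(L),\qquad r=\lfloor\gamma\log B\rfloor,\qquad R=2r,$$
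where $\gamma>0$ is a small constant depending on the machine. We assume that $B$ exceeds a large constant and that $\lceil\log\Lambda\rceil\le r$. Otherwise, the direct simulation already meets our bounds.

We describe simulations with space $\mathcal O(nB)$. Running them with blocks of $\lceil B^\varepsilon\rceil$ words gives space $\mathcal O(nB^\varepsilon)$ and changes the other bounds by a constant factor.

### 4.1 Buffered records

**Problem 1 (Buffered records).** Maintain a record of $\mathcal O(\beta^2)$ words for each name $x\in[n]$.

- *Post:* send a message of $\mathcal O(\beta)$ words to the record of $x$. The message modifies the record by a fixed polynomial-time rule.
- *Fetch:* return the record of $x$, with all its messages applied in order.

The following is a buffer tree [3, 5] on a fixed set of keys.

**Lemma 2.** Problem 1 can be solved in space $\mathcal O(nB)$ with $\mathcal O(\Lambda)$ transfers per fetch and $\mathcal O(\Lambda/\beta^4)$ amortized transfers per post.

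*Proof.* Put the records in the leaves of a $\beta$-ary tree of height $\Lambda$. Every inner node has a queue of messages, and posts enter at the root. When a queue holds at least $\beta^5$ messages, pass its oldest $\beta^5$ messages to the appropriate children and then treat the children in the same way. A leaf applies its messages at once.

Queues always hold fewer than $2\beta^5$ messages, so they occupy $\mathcal O(1)$ blocks. Passing a batch costs $\mathcal O(\beta)$ transfers, and each message is passed at most $\Lambda$ times. A fetch reads the leaf and then the queues above it, from the bottom up. ∎

### 4.2 Checkpoints and random fetches

Time $t$ is the moment after $t$ steps of the machine. Multiples of $\beta$ are *checkpoints*, and the steps between two consecutive checkpoints form a *window*. The checkpoints *active* at time $t$ are
$$\mathcal C(t)=\{\beta^j\lfloor t/\beta^j\rfloor : 1\le j\le\Lambda\}.$$
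The definition gives
$$\mathcal C(t')\cap[0,\sigma]=\mathcal C(\sigma)\qquad\text{whenever }\sigma\in\mathcal C(t)\text{ and }\sigma\le t'\le t. \tag{1}$$

A checkpoint $\tau$ is *global* if $\beta^\Lambda$ divides it, in which case $\mathcal C(\tau)=\{\tau\}$. Otherwise, let $\tau^-$ be the largest element of $\mathcal C(\tau)$ below $\tau$, so that $\mathcal C(\tau)=\mathcal C(\tau^-)\cup\{\tau\}$. If $\beta^j$ is the largest power of $\beta$ dividing such a $\tau$, then $\tau-\tau^-<\beta^{j+1}$. Summing over the non-global checkpoints up to time $T$, we get
$$\sum_\tau(\tau-\tau^-)\le\Lambda\beta T. \tag{2}$$

Both simulations decide at random whether to fetch a record after a move. Put
$$p=\frac{\lceil\log\Lambda\rceil}{r},\qquad g(i)=\frac{2}{R-i+2},\qquad h(i)=\max\{p,g(i)\}.$$
The function $h$ is nondecreasing on $\{1,\dots,R\}$, and $h(R)=1$.

A move may be assigned an *urgency* $\kappa\in\{1,\dots,R\}$, which depends on earlier coins. It then draws an independent uniform $\xi\in[0,1)$ and fetches if $\xi<h(\kappa)$. We reveal the bits of $\xi$ only until the comparison is decided, which takes $\mathcal O(1)$ bits in expectation.

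**Lemma 3.** Consider a move with urgency $\kappa$. Suppose that there are at most $\Lambda$ lists, each consisting of distinct earlier moves and fixed independently of the coins, with the following property. Whenever $\kappa\ge z$, one of the lists ends with $z-1$ moves which did not fetch and whose urgencies were at least $1,2,\dots,z-1$, respectively. Then the move fetches with probability at most $p+4/r$.

*Proof.* The $i$-th of these $z-1$ moves must have drawn $\xi\ge h(i)$. Since $\Lambda(1-p)^r\le1$, for $r+2\le z\le R$ we have
$$\Pr[\kappa\ge z]\le\Lambda(1-p)^r\prod_{i=r+1}^{z-1}\frac{R-i}{R-i+2}\le\frac{(R-z+1)(R-z+2)}{r(r+1)}.$$
Moreover, $g(z)-g(z-1)=\frac{2}{(R-z+2)(R-z+3)}$. The probability of a fetch is therefore
$$\mathbb E[h(\kappa)]\le p+g(r+1)+\sum_{z=r+2}^{R}\big(g(z)-g(z-1)\big)\Pr[\kappa\ge z]\le p+\frac2r+\frac2r.\qquad∎$$

### 4.3 Machines of bounded degree

**Theorem 1.** For every fixed $\varepsilon>0$, every pointer machine of bounded degree has a simulation with space $\mathcal O(nB^\varepsilon)$ which executes $T$ steps, $J$ of them jumps, with
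$$\mathcal O\Big(T\,\frac{L\log(2L)}{\log B}+(J+1)L\Big)$$
expected block transfers.

We assume $\Lambda\le r$, since otherwise the direct simulation suffices. We first describe the simulation, then prove that it always has the nodes it needs, and finally count the transfers.

Let $H_t$ be the graph at time $t$. Let $V[\sigma,t]$ be the set of nodes which are under a finger at some time from $\sigma$ to $t$. A node outside $V[\sigma,t]$ has the same incident edges in $H_\sigma$ and in $H_t$.

**The index.** At each checkpoint $\tau$, we build a set $K_\tau$ of triples $(x,y,\ell)$, called the *index*. Until the next checkpoint, the record of $x$ holds a copy of each node $y$ such that $(x,y,\ell)\in K_\tau$ for some $\ell$.

If $\tau$ is global, then $K_\tau$ consists of all $(x,y,\ell)$ such that $H_\tau$ has a walk of length $\ell\le R$ from $x$ to $y$. In this case, let $A_\tau$ be the set of all created nodes.

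Otherwise, let $A_\tau$ be the set of nodes in the records fetched since $K_{\tau^-}$ was built. Then $K_\tau$ consists of $K_{\tau^-}$ and of all triples $(x,y,\ell+\ell')$ with $\ell+\ell'\le R$ such that, for some node $a$,

- $(x,a,\ell)\in K_{\tau^-}$, and
- $H_\tau$ has a walk of length $\ell'$ from $a$ to $y$ with all its nodes in $A_\tau$.

Every index contains all triples $(x,x,0)$. Also, $K_\sigma\subseteq K_\tau$ for every $\sigma\in\mathcal C(\tau)$.

**Lemma 4.** Each node is the first coordinate of at most $(4\Delta)^R$ triples of $K_\tau$. The same holds for the second coordinate.

*Proof.* By induction, each triple is witnessed by a concatenation of walks, one in each graph $H_\sigma$ with $\sigma\in\mathcal C(\tau)$, taken in order of time and of total length at most $R$. Given either end, the witness is determined by the lengths of its parts and the ports it uses. This leaves at most $\binom{R+\Lambda}{\Lambda}\Delta^R\le(4\Delta)^R$ possibilities. ∎

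**Trails.** For each active checkpoint $\sigma$ and each $y\in V[\sigma,t]$, we define a walk $\rho_\sigma(y)$ ending in $y$, called its *trail*. The trail is fixed at the first visit to $y$ since time $\sigma$.

- If this visit is a move from $u$ which does not fetch, then $\rho_\sigma(y)$ is $\rho_\sigma(u)$ followed by the edge of the move.
- In all other cases, the simulation fetches the record of $y$, and $\rho_\sigma(y)$ consists of $y$ alone.

We call the length of the trail the *depth* $d_\sigma(y)$. Each edge of a trail led to a node not yet visited since $\sigma$, so the trail is a walk in $H_\sigma$. The record of its first node was fetched after $K_\sigma$ was built, under an index containing $K_\sigma$.

**States.** A copy of a node $y$ stores its whole *state*, which consists of

- its name, data and incident edges;
- its depths $d_\sigma(y)$, for the active checkpoints $\sigma$ since which it has been visited;
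- its *directory*, which lists the triples of the index with second coordinate $y$, each tagged by the earliest active checkpoint whose index contains it.

Times are stored relative to the last global checkpoint. By Lemma 4, we can choose $\gamma$ so that a state has at most $\beta$ words and a record has at most $\beta$ states. The records are stored using Lemma 2.

**Executing a window.** At the start of a window, we fetch the records of all nodes under fingers. Everything fetched stays in the cache until the window ends, which takes $\mathcal O(\beta^3)$ words. Steps change only the cached states, and a cached state takes precedence over a copy fetched later.

A jump fetches the record of its target. A newly created node is isolated and is the only node in its record, so its record is fetched without any transfer.

Suppose that step $t+1$ is a move from $u$ to $y$. We show below that the state of $y$ is already in the cache. From it we read the set
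$$F=\{\sigma\in\mathcal C(t):y\notin V[\sigma,t]\}.$$
If $F$ is empty, we do not fetch. Otherwise, the move gets urgency $\kappa=1+\max_{\sigma\in F}d_\sigma(u)$ and fetches the record of $y$ with probability $h(\kappa)$. We then set $d_\sigma(y)$ for all $\sigma\in F$. Since $h(R)=1$, all depths are at most $R-1$.

**Rebuilding.** At a checkpoint $\tau$, we work in three phases.

In the *first phase*, we collect the current states of the nodes in $A_\tau$. For every active checkpoint $\sigma$, we keep a file with the states of $A_\sigma$ as they were after its rebuilding. We merge the cache with the files of the checkpoints in $\mathcal C(\tau-\beta)$ later than $\tau^-$, or with all files if $\tau$ is global. Of each node we keep the newest copy.

In the *second phase*, we delete from these states the depths and triples belonging to checkpoints which are no longer active. We always retain the triples $(y,y,0)$. Then, $R$ times, we extend the triples by one edge inside $A_\tau$ and remove duplicates. This takes $\mathcal O(R)$ sorts and yields the new directories. We write the resulting states as the file of $\tau$.

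In the *third phase*, we post the state of each $y\in A_\tau$ to every $x$ in its old or new directory. The record of $x$ discards its copy of $y$, if it has one, and keeps the new copy exactly when $x$ occurs in the new directory. While these messages are applied, a record holds at most $2\beta$ states.

To see that this is correct, let $\tau$ be non-global. By (1), each checkpoint $\tau'$ strictly between $\tau^-$ and $\tau$ satisfies $(\tau')^-\ge\tau^-$, and hence $A_{\tau'}\subseteq A_\tau$. Therefore only states of nodes in $A_\tau$ have changed since the rebuilding at $\tau^-$, and every triple now added or deleted has its second coordinate in $A_\tau$.

The intervals $(\sigma^-,\sigma]$ of the merged files, together with the last window, partition $(\tau^-,\tau]$. So the first phase finds exactly $A_\tau$, and the newest copy of each node is current. The global case is the same, with the file of the previous global checkpoint supplying the remaining nodes. After the third phase, all records agree with $K_\tau$ and hold current states.

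**The needed nodes are in the cache.** Records are in general incomplete balls. The next definition describes walks which they are guaranteed to cover.

**Definition 3 (Safe walk).** A walk $v_0,\dots,v_k$ in $H_t$ is *safe at time $t$* if $k\le R$ and
$$d_\sigma(v_i)+(j-i)\le R$$
for all $\sigma\in\mathcal C(t)$ and all $i<j$ such that $v_i\in V[\sigma,t]$ and $v_{i+1},\dots,v_{j-1}\notin V[\sigma,t]$.

Subwalks of a safe walk are safe. Every single edge is safe, because all depths are at most $R-1$.

**Lemma 5.** Let $\sigma\in\mathcal C(t)$. Let $P$ be a walk, safe at time $t$, whose first node $u$ lies in $V[\sigma,t]$ and whose other nodes do not. Then $\rho_\sigma(u)$ followed by $P$ is a walk in $H_\sigma$ which is safe at time $\sigma$.

*Proof.* Each edge of $P$ has an end outside $V[\sigma,t]$, so the concatenation $v_0,\dots,v_k$ is a walk in $H_\sigma$. Its length is $d_\sigma(u)+|P|$, which is at most $R$ by the safety of $P$. This also gives the condition for the checkpoint $\sigma$ itself, as the nodes of $V[\sigma,\sigma]$ have depth zero.

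Let $u=v_q$ be the end of the trail, and let $\sigma'<\sigma$ be in $\mathcal C(\sigma)$. Suppose that $1\le e\le q$ and $v_e\notin V[\sigma',\sigma]$. Then the first visit to $v_e$ since $\sigma$ was also the first since $\sigma'$. It was a move from $v_{e-1}$ without a fetch, so
$$d_{\sigma'}(v_e)=d_{\sigma'}(v_{e-1})+1. \tag{3}$$

Now take $i<j$ with $v_i\in V[\sigma',\sigma]$ and $v_{i+1},\dots,v_{j-1}\notin V[\sigma',\sigma]$. Those of the inner nodes which come after $v_q$ lie outside $V[\sigma,t]$ as well, and hence outside $V[\sigma',t]$. There are three cases.

- If $i\ge q$, the required inequality is one of the safety conditions of $P$.
- If $j\le q$, then (3) gives $d_{\sigma'}(v_i)+(j-i)=d_{\sigma'}(v_{j-1})+1\le R$.
- If $i<q<j$, then (3) gives $d_{\sigma'}(v_i)+(j-i)=d_{\sigma'}(u)+(j-q)$. This is at most $R$ by the safety of $P$. ∎

**Lemma 6.**

(a) The target of every move is in the cache before the move.

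(b) If $\tau$ is a checkpoint and a walk of length $\ell$ from $x$ to $y$ is safe at time $\tau$, then $(x,y,\ell)\in K_\tau$.

*Proof.* We prove both claims together by induction on time.

(a) Let step $t+1$ move from $u$ to $y$, and let $\sigma$ be the start of its window. If $y\in V[\sigma,t]$, then $y$ is in the cache. Otherwise, apply Lemma 5 to the edge of the move, and then apply (b) at $\sigma$. It follows that $y$ is in the record of the first node of $\rho_\sigma(u)$, which was fetched in this window.

(b) The claim is immediate for global $\tau$. Otherwise, put $\sigma=\tau^-$ and $U=V[\sigma,\tau]$. By (a), we have $U\subseteq A_\tau$.

Cut the walk at its first node $a$ in $U$, or at its end $a=y$ if it avoids $U$. Let the first part have length $\ell_1$. All its nodes except possibly the last lie outside $U$. Hence it is a walk in $H_\sigma$, and each of its safety conditions at time $\sigma$ is also a safety condition at time $\tau$. By induction, $(x,a,\ell_1)\in K_\sigma$. If $\ell_1=\ell$, we are done.

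Otherwise, it suffices to show that every node $z$ of the second part lies in $A_\tau$. This is clear for $z\in U$. For $z\notin U$, let $u$ be the last node of $U$ before $z$ on the walk, and apply Lemma 5 to the subwalk from $u$ to $z$. By induction, $K_\sigma$ contains a triple from the first node of $\rho_\sigma(u)$ to $z$. The record of that node was fetched after $K_\sigma$ was built, under an index containing $K_\sigma$. Thus $z\in A_\tau$. ∎

*Proof of Theorem 1.* The simulation is correct by Lemma 6(a). We count fetches and rebuildings separately.

Consider a move from $u$. Its set $F$ does not depend on the coins. For $\sigma\in F$, take the move which first reached $u$ since $\sigma$, then the move which first reached the source of that move since $\sigma$, and continue as long as these first visits are moves. Ordered by time, these moves form a list which does not depend on the coins.

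If $d_\sigma(u)\ge z-1$, then the last $z-1$ moves of this list did not fetch. The $i$-th of them produced a depth of at least $i$, so its urgency was at least $i$. Hence Lemma 3 applies. The expected number of fetches, apart from the free ones for new nodes, is
$$\mathcal O\big(T\log(2\Lambda)/r+T/\beta+J+1\big).$$
Each costs $\mathcal O(\Lambda)$ transfers, which gives the bound of the theorem.

For non-global $\tau$, we have $|A_\tau|=\mathcal O(\beta(\tau-\tau^-))$. For global $\tau$, we have $|A_\tau|\le n\le\beta^\Lambda$, and nothing needs to be built at time 0. By (2), $\sum_\tau|A_\tau|=\mathcal O(\Lambda\beta^2T)$.

Recall that $\Lambda,R=\mathcal O(\log B)$, and therefore $\log n=\mathcal O(\log^2B)$. The first two phases read at most $\Lambda$ files and perform $\mathcal O(R)$ sorts of $\mathcal O(\beta|A_\tau|)$ words. Over all checkpoints, this costs $T(1/\beta+\beta^3/B)\log^{\mathcal O(1)}B$ transfers. The third phases post $\mathcal O(\Lambda\beta^3T)$ messages, which cost $\mathcal O(\Lambda^2T/\beta)$ transfers by Lemma 2. Both amounts are $\mathcal O(T/\log B)$.

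The records, queues and files fit in $\mathcal O(nB)$ words. ∎

### 4.4 Immutable machines

When nodes never change, their copies need no updates. We can then drop the directories and buffers, which saves a factor of $L$. However, we can no longer write depths into the visited nodes, so we attach them to pointers.

**Theorem 2.** For every fixed $\varepsilon>0$, every immutable pointer machine has a simulation with space $\mathcal O(nB^\varepsilon)$ which executes $T$ steps, $J$ of them jumps, with $\mathcal O(T\log(2L)/\log B+J+1)$ expected block transfers.

*Proof.* We assume $\Lambda\le\beta^{1/4}$, since otherwise the direct simulation suffices.

Call a node *$\sigma$-old* if it was created by time $\sigma$. This can be decided from its name. A pointer *crosses* $\sigma$ if it leads from a node which is not $\sigma$-old to one which is. For active $\sigma$, every finger on a $\sigma$-old node and every pointer crossing $\sigma$ has a trail $\rho_\sigma$ ending in its target. We store only the length $d_\sigma$ of the trail. The rules are as follows.

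- Fetching the record of the node under a finger resets all trails of that finger to length zero. We do this for all fingers at the start of a window, and after every jump to a node created before the window.
- Copying a finger, to another finger or into a new node, copies its trails.
- Let a finger move from $u$ along a pointer $e$. For each active $\sigma$ crossed by $e$, the finger takes over $\rho_\sigma(e)$. For each active $\sigma$ such that $u$ is $\sigma$-old, its trail is extended by $e$. If some trail was extended, the greatest length of an extended trail is the urgency of the move, and we fetch by the random rule.

Again, all stored depths are at most $R-1$. Nodes created or fetched in a window stay in the cache until it ends.

At a non-global checkpoint $\tau$, let $A_\tau$ consist of the nodes created, or contained in records fetched, since the rebuilding at $\tau^-$. For every $x$ created after $\tau^-$, we rewrite its record to hold all nodes reachable from $x$ by at most $R$ pointers inside $A_\tau$. At a global checkpoint, we do this for all nodes, with no restriction on the walks.

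For small $\gamma$, a record has at most $\beta$ nodes of at most $\beta$ words each. Records lie in an array indexed by names, so a fetch costs $\mathcal O(1)$ transfers and the rewritten records are contiguous. The sets $A_\tau$ are collected from files as before. By (2), the rebuildings process $\mathcal O(\Lambda\beta^3T)$ words in total, each through $\mathcal O(R)$ sorts, with $\mathcal O(R+\Lambda)$ further transfers per checkpoint. Since $\log n\le\Lambda\log\beta$, this costs $\mathcal O(T/\log B)$ transfers.

Call a directed walk *safe* if it has length at most $R$ and $d_\sigma(e)+\ell\le R$ whenever one of its pointers $e$ crosses an active $\sigma$ and is followed by $\ell$ more pointers. We need the following counterpart of Lemma 5.

*Claim.* Let $f$ be a finger or a pointer with a trail $\rho_\sigma(f)$ ending in $u$. Let $P$ be a safe walk from $u$. Suppose that $d_{\sigma'}(f)+|P|\le R$ for every active $\sigma'\le\sigma$ such that $u$ is $\sigma'$-old. Then $\rho_\sigma(f)$ followed by $P$ is safe at time $\sigma$.

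Indeed, its length is at most $R$. A pointer $e$ crossing some $\sigma'<\sigma$ lies either on $P$, where its condition is assumed, or on the trail. In the latter case, $u$ is $\sigma'$-old. If $i$ pointers of the trail follow $e$, the rules give $d_{\sigma'}(f)=d_{\sigma'}(e)+i$. This proves the claim.

Next we show by induction that, after the rebuilding at $\tau$, the record of $x$ contains the end of every safe walk from $x$. This is immediate for global $\tau$. Otherwise, put $\sigma=\tau^-$. The records of $\sigma$-old nodes have not changed since the rebuilding at $\sigma$, so we may assume that $x$ is not $\sigma$-old.

The nodes of the walk created after $\sigma$ lie in $A_\tau$. Any other node $z$ of the walk comes after the pointer $f$ crossing $\sigma$. By the claim and the induction hypothesis, $z$ is in the record of the first node of $\rho_\sigma(f)$, which was fetched after the rebuilding at $\sigma$. So the whole walk lies in $A_\tau$, as required.

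Now consider a move from $u$ along $e$ in a window starting at $\sigma$. If $u$ was created in this window, the target of $e$ was under a finger at that time and is in the cache. Otherwise, apply the claim to the finger and the walk consisting of $e$. It shows that the target is in a record fetched in this window. The simulation is therefore correct.

Finally, for each extended trail, list the moves which would have formed it if no random fetch had ever occurred. These lists do not depend on the coins, and the actual trails correspond to their suffixes. Lemma 3 applies as before and gives $\mathcal O(\log(2\Lambda)/r)$ expected fetches per step. ∎

A binary search tree algorithm with one finger and rotations can be made immutable by the zipper [14], with $\mathcal O(1)$ new nodes per step. Theorem 2 thus applies to every such algorithm, with $n$ counting all created nodes. Keys are replicated, so the result is not a B-tree in the sense of [9], and we do not settle the conjecture made there.

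### 4.5 Data structures on the PCRAM

In this section, we use $L=\lceil\log_I n\rceil$, where $2\le I\le n$.

**Corollary 1.** Fix $\varepsilon>0$. Suppose that a pointer machine of bounded degree makes $T$ steps, including $J$ jumps and $Z$ input and output steps. Then the PCRAM can simulate it in space $\mathcal O(nI^\varepsilon)$ and expected time
$$\mathcal O\Big(T\,\frac{L\log(2L)}{\log I}+(J+1)L+Z\Big).$$
For an immutable machine, the expected time is $\mathcal O(T\log(2L)/\log I+J+Z+1)$. In both cases, the delay is at most $\mathcal O(I^\varepsilon)$ times the time.

*Proof.* Take $\delta$ from Lemma 1. If $\lfloor I^\delta\rfloor<w$, both bounds are $\Omega(T)$ and we use the processor alone. Otherwise, we apply Lemma 1 to Theorem 1 or 2. The simulations use $\mathcal O(T)$ random bits in expectation, which adds $\mathcal O(1+T/w)$ rounds. ∎

For example, link-cut trees [22] on forests of bounded degree use $\mathcal O(1)$ jumps and $\mathcal O(\log n)$ amortized steps per operation. For $I=n^{\Omega(1)}$, they take constant expected amortized time per operation. When several independent structures are in use, their rounds can be pipelined so that the delays overlap.

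## 5 Lower Bounds

In this section, we show that the factor $L$ in Theorem 1 is necessary. We also show that simulations which only copy data words need the bound on the degree.

### 5.1 Cell-probe model

Memory consists of cells of $b$ bits with addresses of at most $b$ bits. A cache of $M$ bits persists between operations. We count only *probes*, that is, reads and writes of cells. Computation is free, and the data may be encoded in any way.

An I/O algorithm fits this model with $b=Bw$ and $M=\mathcal O(b)$. A PCRAM fits it with $b=\Theta(I+w)$ and $M=\mathcal O(Gb)$, if we keep its registers and its at most $G$ pending circuit outputs in the cache. Each instruction then accounts for $\mathcal O(1)$ probes.

### 5.2 Machines of bounded degree

In this section, $k$ is any integer with $\log n\le k\le n^{1/5}$.

**Problem 2 (Marked walks).** Maintain marks on the vertices of the graph $\Gamma$ from Fact 1.

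- *Update:* given a walk of length $k$, mark all its vertices or unmark all its vertices.
- *Query:* given a walk of length $k$, decide whether it contains a marked vertex.

A machine of bounded degree with $\mathcal O(n)$ nodes performs each operation in $\mathcal O(k)$ steps and without jumps. It finds the first vertex through a binary tree and then follows the walk.

The proof below combines the chronogram method [10] with cell sampling [20], following Larsen [18], and uses a filter of written addresses as in [21]. Related bounds for other Boolean problems were proved by Ko [16].

**Theorem 3.** Let $\log n\le b\le n^{1/40}$ and $M\le n^{1/4}$. There are distributions on arbitrarily long sequences of operations on which every zero-error data structure for Problem 2 makes
$$\Omega\Big(k\cdot\min\Big\{1,\frac{\log n}{\log^2b}\Big\}\Big)$$
expected amortized probes per operation.

*Proof.* A *batch* starts with no marks and has $N=\lfloor\sqrt n\rfloor$ turns. Each turn queries a uniformly random walk and then marks another one, all independently. At the end, $N$ updates remove the marks. We prove the bound for one batch with arbitrary initial memory, so that batches can be repeated.

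Put $\eta=10^{-4}$ and $t=\eta k\min\{1,\log n/\log^2b\}$. Suppose that $n$ is large and that the turns make at most $tN$ probes in expectation. By fixing its coins, we may assume that the data structure is deterministic.

*Choosing an epoch.* Let $\alpha=b^2$ and choose a turn $\tau$ uniformly from $(N/2,N]$. For each fixed $0\le i\le N/2$, turn $\tau-i$ makes at most $2t$ probes in expectation.

For every $j$ with $n^{1/4}\le\alpha^{j-1}$ and $\alpha^j\le N/2$, let *epoch* $j$ consist of the turns in $[\tau-\alpha^j,\tau-\alpha^{j-1})$. There are $E\ge\log n/(16\log b)$ epochs. Let $C_j$ be the set of cells written in epoch $j$, and let $D_j$ be the set of cells written after it and before turn $\tau$.

The sets $C_j\setminus D_j$ are disjoint. Hence, for some $j$, the query $W$ of turn $\tau$ makes at most $2t/E$ expected probes into $C_j\setminus D_j$. Fix this $j$ and drop the subscript. The epoch has $m=\alpha^j-\alpha^{j-1}$ turns, and $m\ge n^{1/4}\ge\max\{M,\alpha\}$.

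The query has a positive answer with probability at most $N(k+1)^2/n=o(1)$. By Markov's inequality, the following hold together with probability at least $1/2$:

- $|C|\le20tm$ and $|D|\le40tm/\alpha$;
- the query makes at most $20t$ probes, at most $20t/E$ of them into $C\setminus D$;
- its answer is negative.

Let $X$ be the sequence of the $m$ walks marked in the epoch. Fix $\tau$ and all other operations before turn $\tau$ so that this probability, over $X$ and $W$, remains at least $1/2$. Call $W$ *cheap* for $X$ if the conditions hold, and call $X$ *good* if at least a quarter of all walks are cheap for it. Then at least a third of all $X$ are good.

*A decoder.* Let $\Phi$ be a uniformly random set of addresses. A *message* consists of contents for the cache and a list of at most $120tm/\alpha$ addresses with contents. There are at most $2^{M+360tm}$ messages.

Given $\Phi$ and a message, the decoder runs each query separately for at most $20t$ probes, keeping track of that query's own writes. It takes listed cells from the message. It takes unlisted cells outside $\Phi$ from the memory before the epoch, which is fixed. It abandons the query at any other cell.

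Let $Y$ be the set of vertices on the walks for which the decoder obtains a negative answer. The message *captures* $X$ if $|Y|>n/2$ and all walks of $X$ avoid $Y$. By Fact 1 applied to the complement of $Y$,
$$\Pr_{X,\Phi}[\text{some message captures }X]\le2^{M+360tm}(3/4)^{km}. \tag{4}$$

*Capturing a good $X$.* Fix a good $X$. With probability at least $2^{-20tm}$ we have $C\subseteq\Phi$, and we condition on this event. Let $S$ contain each cell of $C$ independently with probability $1/\alpha$. Give the decoder the cache and the cells of $D\cup S$ as they are before turn $\tau$. Every query it finishes is then executed faithfully, so the walks of $X$ avoid $Y$.

A cheap query finishes if its probes into $C\setminus D$ all lie in $S$ and its probes outside $C\cup D$ all avoid $\Phi$. This has probability at least $\alpha^{-20t/E}2^{-20t}$. Conditioned on this event, the expected size of $S$ is at most $20t+20tm/\alpha\le40tm/\alpha$. So the probability that the query finishes and $|S|\le80tm/\alpha$ is at least
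$$\pi=\tfrac12\,\alpha^{-20t/E}\,2^{-20t}\ge2^{-1-660\eta k}.$$

At least a quarter of all walks are cheap. Hence, with probability at least $\pi/8$, the list is short enough to form a message and at least a $\pi/8$ fraction of all walks receive a negative answer. These walks lie inside $Y$. As $\pi/8>(3/4)^k$, Fact 1 gives $|Y|>n/2$, so the message captures $X$.

The left side of (4) is thus at least $2^{-20tm}\pi/24$. Taking logarithms, we get
$$km\log(4/3)\le m+380\eta km+660\eta k+6,$$
which is false for large $n$. ∎

**Corollary 2.** There is a pointer machine of bounded degree, without jumps, with the following property. For $B\le n^{1/50}$, each of its simulations needs $\Omega(\min\{1,\log n/\log^2B\})$ expected amortized transfers per step on some inputs. On a PCRAM with $G\le n^{1/50}$, the same bound holds for time, with $I$ in place of $B$.

*Proof.* Apply Theorem 3 with the parameters from Section 5.1. If $B\ge w$, then $\log b=\Theta(\log B)$. Otherwise, $\log b=\mathcal O(\log\log n)$ and the theorem gives $\Omega(1)$ probes per step. The PCRAM is treated in the same way. ∎

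### 5.3 Unbounded in-degree

Now let nodes be mutable, with $\mathcal O(1)$ directed pointers each and any in-degree. Consider input words which the machine only stores and later outputs. A simulation treats them as *indivisible* if it only copies them, with at most $B$ of them in a block and $\mathcal O(B)$ in the cache. Our simulations are of this kind. The next proof is a counting argument in the style of indexability lower bounds [11].

**Theorem 4.** Let $B\le n^{1/50}$. There is a machine with $\mathcal O(n)$ mutable nodes of unbounded in-degree, without jumps, for which every simulation with indivisible data needs $\Omega(1)$ expected amortized transfers per step on some inputs.

*Proof.* Let $u=\lfloor\sqrt n\rfloor$, $k=4\lceil\log n\rceil$ and $m=\lfloor n/k\rfloor$. The machine keeps a chain of $u$ items. Below a binary tree, it also keeps $m$ lists, each with $k$ pointers to items.

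A *layout* is a family of $u+1$ sets of at most $n^{1/20}$ items each. It *serves* a list if $k/4$ of its sets cover the items of the list. Choose all pointers independently and uniformly at random. For large $n$, a fixed layout serves a given list with probability at most
$$(u+1)^{k/4}\big(kn^{1/20}/u\big)^k\le1/16.$$
It therefore serves at least half of the lists with probability at most $2^m16^{-m/2}=2^{-m}$. There are only $2^{\mathcal O(n^{0.55}\log n)}$ layouts, so we can fix the pointers so that every layout serves fewer than half of the lists.

The input builds this structure and then repeats the following phase. First, it writes a new word into every item. Then, $\lfloor u/k\rfloor$ times, it asks for the $k$ words of a uniformly random list. A phase takes $\mathcal O(u)$ steps.

Until the simulation has made $u$ transfers in a phase, the current words occur only in the cache and in at most $u$ blocks, and these form a layout. With probability at least $1/2$, the next list is not served by this layout and needs at least $k/4$ transfers. So either the phase makes $u$ transfers with probability at least $1/2$, or each of its requests costs at least $k/16$ in expectation. In both cases, the phase costs $\Omega(u)$ expected transfers. ∎

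## 6 Open Problems

Our bounds for machines of bounded degree match when $L$ is constant. In general, they differ by a factor of $\mathcal O(\log(2L))$, which is $\mathcal O(\log\log B)$ wherever Theorem 1 improves on the direct simulation.

**Open problem 1 (The remaining factor).** Can the factor $\log(2L)$ be removed from Theorems 1 and 2?

**Open problem 2 (Unbounded in-degree).** Does Theorem 4 hold for simulations which may encode the data arbitrarily?

**Open problem 3 (Delay).** If nodes and registers hold only $\mathcal O(1)$ bits of data, can the PCRAM simulate $T$ steps of every machine of bounded degree with time and delay both $o(T)$, apart from input and output?
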